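\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\GC{\mathfrak{G}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Probability Distances with Parametric Rates\\
  and No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

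\begin{document}
\maketitle

\begin{abstract}
  The Wasserstein distance can always be decreased by a small change of a
  sufficiently flexible generator, but its sample complexity is exponential
  in the dimension. The Energy distance has a parametric statistical rate,
  but comes with no such descent guarantee. We show that a single distance
  can have both qualities. In every dimension, there is an integral
  probability metric that metrizes weak convergence, dominates the Energy
  distance, has sampling error $C/\sqrt n$ with an absolute constant $C$,
  and has no spurious local minimum for any target. Local descent on this
  distance reaches the target in a number of steps that is polynomial in
  the dimension and the inverse accuracy. The construction applies to any
  class of Lipschitz critics and preserves its complexity up to constants.
  We also determine the statistical price of linear convergence: descent at
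  rate $t$ is possible with a bias of order $t$, and this order is optimal.
\end{abstract}

\section{Introduction}

An implicit generative model is trained by minimizing a distance $D(Q,P)$
between the data distribution $Q$ and the distribution $P$ of the generated
samples. Two things are required of $D$. Because $Q$ is known only through
$n$ examples, its empirical distribution $Q_n$ should be close to $Q$.
Because training proceeds by small changes of the generator, some small
change should decrease $D(Q,P)$ whenever $P\neq Q$.

Bottou, Arjovsky, Lopez-Paz, and Oquab \cite{bottou} found these two
requirements pulling in opposite directions. The Energy distance between
$Q_n$ and $Q$ is of order $n^{-1/2}$ in every dimension $d$, against
$n^{-1/d}$ for the Wasserstein distance $W_1$ \cite{fournier}. However, the
shortest paths of the Energy distance are mixtures, which make mass jump
between distant points, whereas a generator moves its samples continuously.
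The distance $W_1$ rewards continuous motion towards the target. These
authors offer this difference as a reason why the statistically worse
criterion trains better models. Their comparison raises a basic question:
\emph{is the curse of dimensionality the price of a good optimization
landscape?}

Later work has studied one requirement or one criterion at a time.
Restricting the critics gives good sampling rates \cite{arora,han} but does
not by itself control the landscape. The Coulomb discrepancy has strong
descent properties \cite{boufadene,chizat}, but it is infinite between a
density and its samples when $d\geq2$. For smoother kernels, convergence
has been proved near the target or under conditions on the trajectory
\cite{arbel,chizat}. The Energy distance is displacement convex on the
line. In higher dimension it has no spurious critical point with a density,
a result that leaves aside singular distributions such as those of implicit
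models \cite{rosenzweig}. One can repair its dynamics by allowing jumps
\cite{desai}, but jumps are what a generator cannot do. The sliced
Wasserstein distance has strict spurious local minima already in the plane
\cite{choi}. We know of no earlier weakly continuous distance that has been
shown to meet both requirements in arbitrary dimension.

We answer the question in the negative by constructing such a distance. The
idea is to retain just one property of Lipschitz critics, namely that they
remain critics after truncation at a constant level. This property costs
almost nothing statistically. It ensures that the model has mass where the
critic is highest, and a small correction of the distance can then reward
the motion of that mass.

Section~\ref{sec:minima} defines spurious local minima and states the main
result, Theorem~\ref{th:main}. Section~\ref{sec:hull} bounds the
statistical cost of truncations. Section~\ref{sec:linear} uses truncations
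to build an explicit family of distances with linear descent and a small
bias, and shows that this bias is unavoidable. Section~\ref{sec:main}
removes the bias, in exchange for polynomial rather than linear descent,
and proves the main theorem.

\section{Local minima of probability distances}
\label{sec:minima}

\subsection{Setup}

The sample space $\X$ is a compact convex subset of $\R^d$ with Euclidean
diameter at most one, and $x_0\in\X$ is a fixed origin. We write
$\|f\|_\infty$ for the uniform norm and $\osc f=\max f-\min f$. The letter
$C$ denotes positive absolute constants, which depend neither on $d$ nor on
$\X$.

A set $\cA$ of continuous functions on $\X$ with $\cA=-\cA$ defines the
Integral Probability Metric (IPM)
\[
  D_\cA(Q,P)=\sup_{f\in\cA}\ \E_P f-\E_Q f .
\]
Fix an exponent $\alpha\in[\frac12,1]$. We call $\cA$ \emph{admissible}
when $0\in\cA=-\cA$ and
\begin{equation}
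  \label{eq:holder}
  |f(x)-f(y)|\leq|x-y|^\alpha
  \qquad\text{for all $f\in\cA$ and $x,y\in\X$.}
\end{equation}
Every $1$-Lipschitz function satisfies \eqref{eq:holder}, and
$D_\cA\leq W_1^\alpha$ by Jensen's inequality. We measure the size of a
critic class by its Gaussian complexity
\[
  \GC_n(\cA)=\sup_{x_1,\dots,x_n\in\X}\ \E\,\sup_{f\in\cA}\
  \frac1n\sum_{i=1}^n\gamma_i\,\big(f(x_i)-f(x_0)\big),
\]
where the $\gamma_i$ are independent standard Gaussian variables. Suppose
that $x_1,\dots,x_n$ are independent, that $Q$ is the average of their
laws, and that $Q_n=\frac1n\sum_i\delta_{x_i}$. Standard symmetrization
\cite{ledoux} gives
\begin{equation}
  \label{eq:sym}
  \E\,D_\cA(Q_n,Q)\leq\sqrt{2\pi}\;\GC_n(\cA).
\end{equation}

\begin{example}
  \label{ex:energy}
  Let $\cA$ be the unit ball of the reproducing kernel Hilbert space with
  kernel $\frac12(|x-x_0|+|y-x_0|-|x-y|)$. Its feature map satisfies
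  $\|\Phi_x-\Phi_y\|^2=|x-y|$. Hence $\cA$ is admissible with
  $\alpha=\frac12$, and $\GC_n(\cA)\leq1/\sqrt n$. The distance
  $\sqrt2\,D_\cA$ is the Energy distance $\mathcal E$, defined by
  $\mathcal E(Q,P)^2=2\E|x-y|-\E|x-x'|-\E|y-y'|$ for independent
  $x,x'\sim Q$ and $y,y'\sim P$.
\end{example}

\subsection{Small changes of a generator}

Any IPM decreases along the mixture curve from $P$ to $Q$. The absence of
local minima for the weak topology is therefore automatic, and says nothing
about training. As explained in \cite[\S6.2]{bottou}, a small change of a
generator moves \emph{every} sample by a small amount. We therefore use the
$W_\infty$ balls
\[
  B_r(P)=\{\,\text{law of }y:\ x\sim P,\ y\in\X,\ |x-y|\leq r
  \text{ almost surely}\,\},\qquad 0<r\leq1,
\]
as is also done in \cite{choi}. These sets are convex and weakly compact.

\begin{definition}
  A distribution $P$ is a \emph{spurious local minimum} of $D(Q,\cdot)$
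  when $D(Q,P)>0$ and $P$ minimizes $D(Q,\cdot)$ over $B_r(P)$ for some
  $r>0$.
\end{definition}

If two generators are within $r$ of each other in uniform norm, then each
of their distributions lies in the ball $B_r$ around the other. The next
lemma is the converse for generators of unlimited capacity.

\begin{lemma}
  \label{th:generator}
  Let $\mu$ be an atomless probability measure on a compact metric space
  $\Z$, let $G:\Z\to\X$ be continuous, and let $P'\in B_r(G\#\mu)$. For
  every $\delta>0$ there is a continuous $G':\Z\to\X$ with
  $\|G'-G\|_\infty\leq r+2\delta$ and $W_1(G'\#\mu,P')\leq2\delta$.
\end{lemma}

\begin{proof}
  Couple $z\sim\mu$ with $y\sim P'$ so that $|y-G(z)|\leq r$, and round $y$
  to a point of a finite $\delta$-net $\{y_l\}\subset\X$. The index of this
  point belongs to $J(z)=\{l:|y_l-G(z)|\leq r+\delta\}$. The map $J$ takes
  finitely many values and $\mu$ has no atoms, so we can split each level
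  set of $J$ according to the conditional probabilities of the indices.
  This gives a partition $(Z_l)$ of $\Z$, up to a null set, such that
  $\mu(Z_l)$ is the probability of index $l$ and $|y_l-G|\leq r+\delta$ on
  $Z_l$.

  Choose compact sets $K_l\subset Z_l$ of total measure at least
  $1-\delta$. Choose continuous functions $\chi_l:\Z\to[0,1]$ with disjoint
  supports, equal to one on $K_l$ and to zero where
  $|y_l-G|\geq r+2\delta$. Then $G'=G+\sum_l\chi_l\,(y_l-G)$ has the stated
  properties.
\end{proof}

The distance $W_1$ has no spurious local minimum. Moving each sample a
fraction $r$ of the way along an optimal transport plan gives
\begin{equation}
  \label{eq:w1}
  \min_{P'\in B_r(P)}W_1(Q,P')\leq(1-r)\,W_1(Q,P).
\end{equation}
This property is fragile, and one cannot obtain it by adding a small
multiple of $W_1$ to another criterion.

\begin{example}
  \label{ex:trap}
  Let $\X=[0,1]$ and $\psi(x)=\min(x,1-x)$. Consider the IPM
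  $D(Q,P)=|\E_P\psi-\E_Q\psi|+t\,W_1(Q,P)$ with $0<t<1$. For
  $P'\in B_{1/2}(\delta_1)$ we have
  $D(\delta_0,P')=t+(1-t)\,\E_{P'}\psi$. Therefore $\delta_1$ is a strict
  spurious local minimum for the target $\delta_0$.
\end{example}

\subsection{Main result}

\begin{theorem}
  \label{th:main}
  For every admissible class $\cA$ there is a critic class $\cF$ whose IPM
  $D=D_\cF$ has the following properties.
  \begin{itemize}[itemsep=2pt]
  \item[$i)$] $D_\cA\leq D\leq4\,W_1^\alpha$.
  \item[$ii)$] $\GC_n(\cF)\leq8\,\GC_n(\cA)+96/\sqrt n$ for all $n$. In
    particular, for every $Q$,
    \[ \E\,D(Q_n,Q)\leq C\big(\GC_n(\cA)+n^{-1/2}\big). \]
  \item[$iii)$] For every $Q$, the function $D(Q,\cdot)$ has no spurious
    local minimum.
  \item[$iv)$] If $\GC_n(\cA)\leq w/\sqrt n$ for all $n$, with $w\geq1$,
    then for all $Q$, $P$, and $r\in(0,1]$,
    \[
      \min_{P'\in B_r(P)}D(Q,P')\ \leq\
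      D(Q,P)-\frac{\min\{r,D(Q,P)\}^{19}}{C\,w^2d^2}.
    \]
  \end{itemize}
\end{theorem}

The distance $D$ does not depend on the target, the sample size, or the
step size, and no regularity is required of $Q$ or $P$. For the class of
Example~\ref{ex:energy} we obtain
\[
  \mathcal E/\sqrt2\ \leq\ D\ \leq\ 4\sqrt{W_1},
  \qquad \E\,D(Q_n,Q)\leq C/\sqrt n .
\]
This $D$ is weakly continuous and separates the points of a compact space
of distributions, so it metrizes weak convergence. We prove the theorem in
Section~\ref{sec:main}, and first draw its consequences for learning.

\begin{corollary}
  Assume that $\GC_n(\cA)\leq w/\sqrt n$ for all $n$, with $w\geq1$. Let
  $Q$ be any target and let $0<\eps\leq r\leq1$.
  \begin{itemize}[itemsep=2pt]
  \item[a)] With $\mu$ as in Lemma~\ref{th:generator}, every local minimum
    of $G\mapsto D(Q,G\#\mu)$ on the continuous generators, equipped with
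    the uniform norm, has value zero.
  \item[b)] If $P_{k+1}$ minimizes $D(Q,\cdot)$ over $B_r(P_k)$, then
    $D(Q,P_k)\leq\eps$ for $k\geq Cw^2d^2\eps^{-19}$, whatever $P_0$.
  \item[c)] Let $P$ be the empirical distribution of
    $m\geq Cw^6d^4\eps^{-38}$ particles. If $D(Q,P)$ cannot be decreased by
    moving each particle by at most $r$, then $D(Q,P)\leq\eps$.
  \end{itemize}
\end{corollary}

The target may be the empirical distribution of a training set. The
triangle inequality then adds an expected error of at most $Cw/\sqrt n$.
Polynomially many examples, particles, and steps are therefore enough.

\begin{proof}
  Part (a) follows from $(i)$, $(iii)$, and Lemma~\ref{th:generator}. Part
  (b) follows from $(iv)$ and $D\leq4$. For (c), write the minimizer in
  $(iv)$ as $P'=\frac1m\sum_i\nu_i$, with $\nu_i$ supported within distance
  $r$ of particle $i$. Move the particles to independent samples of the
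  $\nu_i$. By \eqref{eq:sym} and $(ii)$, some outcome lies within
  $Cw/\sqrt m$ of $P'$. Hence
  $\min\{r,D(Q,P)\}^{19}\leq Cw^3d^2/\sqrt m$, which gives the claim.
\end{proof}

\subsection{Descent in terms of critics}

For a continuous function $g$, let
$g^{[r]}(x)=\min\{g(y):y\in\X,\ |x-y|\leq r\}$. This is the lowest score
that a sample located at $x$ can reach in one step.

\begin{lemma}
  \label{th:minimax}
  If $\cF$ is a convex symmetric set of continuous functions, then
  \[
    \min_{P'\in B_r(P)}D_\cF(Q,P')=\sup_{g\in\cF}\ \E_P\,g^{[r]}-\E_Q\,g .
  \]
\end{lemma}

\begin{proof}
  The expression $\E_{P'}g-\E_Qg$ is affine and continuous in each of $P'$
  and $g$, and $B_r(P)$ is convex and compact. Sion's theorem \cite{sion}
  lets us exchange the minimum and the supremum. For fixed $g$, the minimum
  of $\E_{P'}g$ is $\E_Pg^{[r]}$, attained by a Borel selection of the
  minimizers in the definition of $g^{[r]}$.
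\end{proof}

Our strategy follows from this formula. Given a critic $g$, we look for a
function $g'$ such that $g^{[r]}\leq g'\leq g$ and such that $g'$ satisfies
the constraints defining $\cF$ with room to spare.

\section{Truncated critics}
\label{sec:hull}

\begin{definition}
  The \emph{truncation hull} $\hull(\cA)$ of an admissible class is the
  smallest uniformly closed convex set of functions that contains $\cA$ and
  is stable under the maps $f\mapsto f+c$, $f\mapsto\max(f,c)$, and
  $f\mapsto\min(f,c)$, for all $c\in\R$.
\end{definition}

Stability under truncation is the Markov property of potential theory
\cite{beurling}. The hull can also be viewed as a class of rectifier
networks of unlimited depth, with $\ell_1$-normalized weights and free
biases, whose inputs are the functions of $\cA$.

The class $\cH=\hull(\cA)$ is again admissible, and it is compact modulo
constants by the Arzel\`a--Ascoli theorem. Its gauge
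$N(f)=\inf\{a>0:f\in a\cH\}$ is a seminorm with values in $[0,\infty]$ that
vanishes on constants. Using $\min(f,k)=k+\min(f-k,0)$, we have
\begin{equation}
  \label{eq:gauge}
  N(\min(f,k))\leq N(f)+2N(k)
\end{equation}
for all functions $f$ and $k$.

The usual complexity bounds for such networks at rate $n^{-1/2}$ grow in
the worst case like the square root of the depth
\cite{golowich,barron,sellke,nakhleh}. We need a bound for unlimited depth,
and we include a proof. As in \cite{barron}, the basic tool is Gaussian
contraction.

\begin{proposition}
  \label{th:hull}
  For every admissible class $\cA$ and every $n$,
  \[ \GC_n(\hull(\cA))\leq2\,\GC_n(\cA)+23/\sqrt n . \]
\end{proposition}

The proof uses the Sudakov--Fernique inequality with means
\cite[Theorem~2.2.3]{adler}. If two Gaussian processes satisfy
$\E X_s=\E Y_s$ and $\E(X_s-X_{s'})^2\leq\E(Y_s-Y_{s'})^2$ for all $s,s'$,
then $\E\sup X_s\leq\E\sup Y_s$.

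\begin{proof}
  \emph{Trees.} Consider finite rooted trees in which each node carries a
  triple $(f,a,b)$ with $-1\leq a\leq f\leq b\leq1$ on $\X$, according to
  the following rules.
  \begin{itemize}[nosep]
  \item A leaf carries $(f-f(x_0),-1,1)$ for some $f\in\cA$.
  \item An averaging node carries a convex combination of the triples of
    its children.
  \item A truncation node has a single child $(f,a,b)$. It carries either
    $(\max(f,c),c,b)$ or $(\min(f,c),a,c)$, for some $c\in[a,b]$. Its
    \emph{amplitude} is $c-a$ in the first case and $b-c$ in the second.
  \end{itemize}
  Truncating at a level outside $[a,b]$ either does nothing or yields a
  constant. Therefore the root functions of these trees, plus arbitrary
  constants, are dense in $\hull(\cA)$.

  Fix $x_1,\dots,x_n$. The \emph{state} of a node is
  $z=(z_1,\dots,z_n,a,b)$ with $z_i=f(x_i)$. Equip $\R^{n+2}$ with the
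  Hilbert norm $\|z\|^2=\frac1n\sum_iz_i^2+a^2+b^2$, so that
  $\|z\|^2\leq3$ for all states. The associated Gaussian process is
  \[ \Gamma(z)=n^{-1/2}\sum_i\gamma_iz_i+\gamma'a+\gamma''b . \]
  Let $Z_0$ be the set of leaf states and $Z$ the set of all states. Put
  $S_0=\sup_{Z_0}\Gamma$, $S=\sup_Z\Gamma$, $\omega_0=\E S_0$, and
  $\omega=\E S$. Then $0\leq\omega_0\leq\omega<\infty$ and
  $\omega_0\leq\sqrt n\,\GC_n(\cA)$. Dropping $\gamma'$ and $\gamma''$ can
  only decrease $\omega$, and subtracting $f(x_0)\in[-1,1]$ from a root
  function costs at most $\E|\gamma_1|\leq1$. It is thus enough to prove
  $\omega\leq2\omega_0+22$.

  \emph{A truncation is a translation followed by a projection.} Let $\Pi$
  be the metric projection onto the closed convex cone
  $\cC=\{z:a\leq z_i\leq b\text{ for all }i\}$, and let $e_a,e_b$ be the
  last two basis vectors. Let $z'$ be the state obtained from $z$ by
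  $f\mapsto\max(f,c)$. We claim that
  \[
    z'=\Pi(z+s\,e_a),\qquad\text{where}\quad
    s=(c-a)+\frac1n\sum_i(c-z_i)_+\leq2(c-a).
  \]
  Indeed $z'\in\cC$, and every $y=(y_1,\dots,y_n,a',b')\in\cC$ satisfies
  \[
    \langle z+se_a-z',\,y-z'\rangle=\frac1n\sum_i(c-z_i)_+\,(a'-y_i)\leq0 .
  \]
  The same holds for $\min(f,c)$ with $-e_b$ in place of $e_a$. For
  $\delta>0$, let $T_\delta=\{se_a,-se_b:0\leq s\leq\delta\}$. By
  subdivision, a truncation of amplitude $\tau$ is a composition of
  $\lceil2\tau/\delta\rceil$ maps of the form $z\mapsto\Pi(z+e)$ with
  $e\in T_\delta$.

  \emph{Each such map costs at most $\delta$.} For a set $K$ of pairs
  $(z,p)\in\cC\times[0,1]$, let
  $V(K)=\E\sup_{(z,p)\in K}\{\Gamma(z)-\omega p\}$. Define the increasing
  sequence of sets
  \begin{align*}
    K_0&=\conv\big((Z_0\times\{0\})\cup(Z\times\{1\})\big),\\
    K_{k+1}&=\conv\{(\Pi(z+e),p):(z,p)\in K_k,\ e\in T_\delta\}.
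  \end{align*}
  Taking a convex hull does not change $V$. By the Gaussian Poincar\'e
  inequality, $S_0$ and $S$ have variance at most $3$, so
  \[
    V(K_0)=\E\max(S_0,S-\omega)
    \leq\omega_0+\E(S_0-\omega_0)_++\E(S-\omega)_+\leq\omega_0+\sqrt3 .
  \]
  Since $\Pi$ is $1$-Lipschitz, the Sudakov--Fernique inequality gives
  \[
    V(K_{k+1})\leq V(K_k)+\delta\,\E\max(0,\gamma',-\gamma'')
    \leq V(K_k)+\delta .
  \]
  Hence $V(K_k)\leq\omega_0+\sqrt3+k\delta$.

  \emph{Pruning.} Walk down a tree from its root, choosing the child of
  each averaging node at random according to its weight. The length $b-a$
  is preserved in expectation at an averaging node, increases by the
  amplitude at a truncation node, and equals $2$ at the leaves. The
  expected total amplitude of the walk is therefore at most $2$. Cut each
  branch at the first node where the cumulated amplitude exceeds $4$. By
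  Markov's inequality, the walk meets a cut with probability
  $p\leq\frac12$.

  Regard the cut nodes as elements of $Z\times\{1\}$ and the remaining
  leaves as elements of $Z_0\times\{0\}$. Induction towards the root shows
  that the root state $z$ satisfies $(z,p)\in K_k$ whenever
  $k\geq\lfloor8/\delta+\ell\rfloor$, where $\ell$ is the depth of the
  tree.

  Now take finitely many trees, and choose $\delta$ so that
  $\delta\ell\leq1$ for each of them. With $k=\lfloor9/\delta\rfloor$, the
  expected maximum of $\Gamma$ over their roots is at most
  $V(K_k)+\omega/2$. Taking the supremum over finite families gives
  $\omega\leq\omega_0+\sqrt3+9+\omega/2$, as required.
\end{proof}

\section{Linear descent and its price}
\label{sec:linear}

\subsection{A tunable distance}

We begin with a construction at a single scale, which is explicit and shows
the mechanism. Let $N$ be the gauge of $\cH=\hull(\cA)$ and let
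$0<t\leq\frac12$. Define $\cF_t$ as the set of functions $g$ for which
there are a function $f$ and numbers $a,b\geq0$, with $a+b\leq2$, such that
\begin{equation}
  \label{eq:ft}
  \begin{gathered}
    N(f)\leq a,\qquad\|g-f\|_\infty\leq ta,\\
    g(x)-g(y)\leq\min\big\{a|x-y|^\alpha,\ b+ta|x-y|\big\}
    \quad\text{for all }x,y.
  \end{gathered}
\end{equation}
This set is convex and symmetric. Let $D_t$ be its IPM.

\begin{theorem}
  \label{th:linear}
  We have $D_\cA\leq D_t\leq2W_1^\alpha$. For all $Q$, $P$, $n$, and
  $r\in(0,1]$,
  \begin{align*}
    \E\,D_t(Q_n,Q)&\leq C\big(\GC_n(\cA)+n^{-1/2}\big)+4t,\\
    \min_{P'\in B_r(P)}D_t(Q,P')&\leq\big(1-\tfrac12tr\big)\,D_t(Q,P).
  \end{align*}
\end{theorem}

The second inequality is \eqref{eq:w1} slowed down by the factor $t/2$. It
is of first order in $r$ and does not involve the dimension. For the class
of Example~\ref{ex:energy} and $t=n^{-1/2}$, the sampling error is
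$C/\sqrt n$, and $C\sqrt n/r$ steps halve the loss.

\begin{proof}
  Taking $f=g$ and $a=b=1$ shows that $\cH\subset\cF_t$. Conversely,
  \eqref{eq:ft} gives $D_t\leq2W_1^\alpha$ and $D_t\leq2D_\cH+4t$. The
  sampling bound then follows from \eqref{eq:sym} and
  Proposition~\ref{th:hull}.

  By Lemma~\ref{th:minimax}, it remains to find, for each $g\in\cF_t$, a
  function $g'\in(1-tr/2)\cF_t$ with $g^{[r]}\leq g'\leq g$. Let $f,a,b$
  satisfy \eqref{eq:ft}. Since $\osc g\leq a$, we may assume $b\leq a$. Set
  \[
    v(x)=\min_y\{g(y)+ta|x-y|\},\qquad
    b'=(b-tar)_+,\qquad g'=\min(g,\,v+b').
  \]
  Let $y$ attain the minimum for a given $x$. If $|x-y|\leq r$, then
  $g^{[r]}(x)\leq g(y)\leq v(x)$. Otherwise, the point $x'$ of the segment
  $[x,y]$ at distance $r$ from $x$ satisfies
  \[ g(x')\leq g(y)+b+ta(|x-y|-r)\leq v(x)+b' . \]
  Thus $g^{[r]}\leq g'\leq g$. Note also that $v$ is $ta$-Lipschitz, so
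  $v+b'$ is within $ta/2$ of a constant $c$.

  Suppose that $b\geq tar$. Then $g'$ satisfies \eqref{eq:ft} with the data
  $(\min(f,c),a,b')$. Indeed, truncation does not increase $N$, and
  $\|g'-\min(f,c)\|_\infty\leq\max(ta,ta/2)$. The H\"older bound passes to
  the minimum of two functions, and the last bound follows from
  $v\leq g'\leq v+b'$. Moreover $a+b'=a+b-tar\leq(1-tr/2)(a+b)$.

  Suppose that $b<tar$. Then $g'=v$ satisfies \eqref{eq:ft} with the data
  $(c,a/2,ta/2)$, and $a/2+ta/2\leq\frac34a\leq(1-tr/2)(a+b)$.

  The conditions \eqref{eq:ft} are homogeneous in $(g,f,a,b)$. In both
  cases we conclude that $g'\in(1-tr/2)\cF_t$.
\end{proof}

\subsection{The bias is necessary}

The term $4t$ in Theorem~\ref{th:linear} does not vanish as $n$ grows. Such
a term appears for any distance with linear descent that is sensitive to
one particular Lipschitz statistic.

\begin{theorem}
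  \label{th:lower}
  Let $S\subset\X$ be a finite set with pairwise distances at least $3r$,
  and let $\psi=\dist(\cdot,S)$. Let $D$ be a weakly continuous distance
  and let $0<\eta<1$. Assume that, for all $Q$ and $P$,
  \[
    D(Q,P)\geq|\E_P\psi-\E_Q\psi|
    \quad\text{and}\quad
    \min_{P'\in B_r(P)}D(Q,P')\leq(1-\eta)\,D(Q,P).
  \]
  Then $D(Q,P)\geq\eta\,r\,D_{TV}(Q,P)$ for all $Q,P$ supported on $S$,
  where $D_{TV}(Q,P)=\sup_A|P(A)-Q(A)|$.
\end{theorem}

\begin{proof}
  Let $A=\{s\in S:P(\{s\})>Q(\{s\})\}$ and $A_r=\{x:\dist(x,A)\leq r\}$.
  Starting from $P_0=P$, choose $P_{k+1}\in B_r(P_k)$ so that
  $D(Q,P_k)\leq(1-\eta)^kD(Q,P)$ for all $k$.

  A sample that leaves $A_r$ in one step lands at a distance from $A$
  between $r$ and $2r$, hence at a point where $\psi\geq r$. Since
  $\E_Q\psi=0$,
  \[
    r\,\big(P_k(A_r)-P_{k+1}(A_r)\big)\leq\E_{P_{k+1}}\psi\leq D(Q,P_{k+1}).
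  \]
  By compactness, $P_k$ converges weakly to $Q$. The set $A_r$ is closed,
  so $\limsup P_k(A_r)\leq Q(A)$. Summing over $k$ gives
  \begin{equation}
    \label{eq:cumul}
    r\,D_{TV}(Q,P)=r\,\big(P(A)-Q(A)\big)\leq\sum_{k\geq1}D(Q,P_k),
  \end{equation}
  and the last sum is at most $D(Q,P)/\eta$.
\end{proof}

\begin{example}
  \label{ex:sharp}
  Let $\X$ be a ball of diameter one and let $r=1/12$. By comparing
  volumes, a maximal $\frac14$-separated set $S$ has at least $2^d$ points.
  Let $Q$ be uniform on $S$. Then $D_{TV}(Q,Q_n)\geq\frac12$ whenever
  $n\leq2^{d-1}$. Every distance as in Theorem~\ref{th:lower} with descent
  rate $\eta=tr/2$ therefore satisfies
  \[ D(Q,Q_n)\geq t/576\qquad\text{for all }n\leq2^{d-1}. \]
  On the other hand, adding $\pm\psi$ to the class of
  Example~\ref{ex:energy} gives an admissible class with
  $\GC_n\leq2/\sqrt n$. Theorem~\ref{th:linear} then provides such a
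  distance with sampling error at most $C/\sqrt n+4t$. The bias is thus
  optimal up to an absolute constant.
\end{example}

\begin{remark}
  \label{rem:exponent}
  The same example shows that the exponent $19$ in Theorem~\ref{th:main}
  cannot be replaced by any $\beta\in[1,2)$, even if $Cw^2d^2$ is replaced
  by an arbitrary polynomial $q(d)$. By $(ii)$, some $P_0=Q_n$ with
  $n=2^{d-1}$ has loss $\Delta_0\leq C2^{-d/2}$, which is below $r$ for
  large $d$. Successive losses with
  $\Delta_k-\Delta_{k+1}\geq\Delta_k^\beta/q(d)$ would tend to zero and
  satisfy $\sum_k\Delta_k\leq q(d)\,\Delta_0^{2-\beta}/(2-\beta)$. For
  large $d$ this contradicts \eqref{eq:cumul}.
\end{remark}

\section{Removing the bias}
\label{sec:main}

The proof of Theorem~\ref{th:linear} cuts the critic with a slightly tilted
surface $v+b'$. It cuts the underlying network with a flat surface, and
stores the difference in the remainder $g-f$. The bias comes from this
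remainder, whose complexity is not controlled.

To prove Theorem~\ref{th:main} we must keep the tilted cut inside a class
of low complexity. We first add finitely many tilts at each scale to the
base class. We then define a convex penalty that decreases under tilted
cuts. Finally, we arrange for a cut of height $\kappa$ to cost only
$O(\kappa^{3/2})$, while it earns an amount proportional to $\kappa$.

\subsection{A small supply of tilts}

For $j\geq1$, let $\eps_j=2^{-j}$ and consider the Lipschitz envelope
\[ I_jg(x)=\min_{y\in\X}\{g(y)+\eps_j|x-y|\}. \]
The function $I_jg$ is $\eps_j$-Lipschitz, and it satisfies $I_jg\leq g$
and $\min g\leq I_jg\leq\min g+\eps_j$. The operator $I_j$ fixes
$\eps_j$-Lipschitz functions, commutes with adding constants and with
pointwise minima, and is $1$-Lipschitz for the uniform norm.

We define finite sets $U_j$ and numbers $L_j$ by induction on $j$. Let
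\[
  \cH_j=\hull\Big(\cA\cup\bigcup_{i<j}\pm L_i^{-1}U_i\Big).
\]
Let $\cN_j$ be a smallest $(\eps_j^2/8)$-net, for the uniform norm, of the
compact set $\{f\in4\cH_j:f(x_0)=0\}$. Put
\[
  U_j=\{I_jf-\min f:f\in\cN_j\},\qquad
  \Lambda_j=1+\log|\cN_j|,\qquad
  L_j=32\sqrt{\Lambda_j}/\eps_j .
\]
The functions of $U_j$ are $\eps_j$-Lipschitz with values in $[0,\eps_j]$.
For the rest of the paper, $N$ denotes the gauge of
\[
  \cH_\infty=\hull\Big(\cA\cup\bigcup_{j\geq1}\pm L_j^{-1}U_j\Big).
\]
In particular $N(u)\leq L_j$ for $u\in U_j$.

\begin{lemma}
  \label{th:tilts}
  The construction has the following properties.
  \begin{itemize}[nosep]
  \item[a)] $\GC_n(\cH_\infty)\leq2\,\GC_n(\cA)+24/\sqrt n$.
  \item[b)] For every $g\in4\cH_\infty$ and every $j$, there is $u\in U_j$
    such that $I_jg-u$ is uniformly within $\eps_j^2/4$ of a constant.
  \item[c)] If $\GC_n(\cA)\leq w/\sqrt n$ for all $n$, with $w\geq1$, then
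    $\Lambda_j\leq Cw^2d^2\eps_j^{-5}$.
  \end{itemize}
\end{lemma}

Part (c) relies on a covering bound of Alon, Ben-David, Cesa-Bianchi, and
Haussler \cite[Lemma~3.5]{alon}. A class \emph{$\rho$-shatters} the points
$x_1,\dots,x_k$ if there are thresholds $s_i$ such that, for every choice
of signs $\sigma_i$, some $f$ in the class satisfies
$\sigma_i(f(x_i)-s_i)\geq\rho$ for all $i$. Let $\rho\leq1$, and consider a
class of $[-4,4]$-valued functions on a set of $m$ points that
$(\rho/4)$-shatters at most $k$ points. Their bound implies that this class
can be covered by $\exp\big(C(k+1)\log^2(2m/\rho)\big)$ uniform balls of
radius $\rho$.

\begin{proof}
  (a) The usual bound on the maximum of finitely many Gaussian variables
  gives
  \[
    \GC_n(\pm L_j^{-1}U_j)\leq\frac{\eps_j}{L_j}\sqrt{\frac{2\Lambda_j}{n}}
    \leq\frac{\eps_j^2}{\sqrt n}.
  \]
  These terms sum to less than $1/(2\sqrt n)$, and $\GC_n$ is subadditive
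  over unions of symmetric classes. Now apply Proposition~\ref{th:hull}.

  (b) The functions within $\eps_j^2/32$ of $\cH_j$ form a closed convex
  set that is stable under truncations and under adding constants. This set
  contains $\cH_j$. It also contains $\pm L_i^{-1}U_i$ for $i\geq j$,
  because these functions are bounded by $\eps_i/L_i\leq\eps_j^2/32$. Hence
  it contains $\cH_\infty$. Up to a constant, every $g\in4\cH_\infty$ is
  therefore within $\eps_j^2/8+\eps_j^2/8$ of a member of $\cN_j$. Applying
  $I_j$ gives the claim.

  (c) By (a), the class $\{f\in4\cH_j:f(x_0)=0\}$ has
  $\GC_k\leq104w/\sqrt k$. If it $\rho$-shatters $k$ points, then
  $\GC_k\geq\rho\sqrt{2/\pi}$, so that $k\leq Cw^2/\rho^2$. Choose a
  $\rho^2$-net of $\X$ with $m\leq(3/\rho^2)^d$ points. Since
  $\alpha\geq\frac12$, two functions of the class that agree within $2\rho$
  on this net agree within $10\rho$ on $\X$. With $\rho=\eps_j^2/80$, the
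  covering bound gives
  \[
    \Lambda_j\leq Cw^2\eps_j^{-4}\,d^2\log^2(2/\eps_j)
    \leq Cw^2d^2\eps_j^{-5}.\qedhere
  \]
\end{proof}

\subsection{A penalty that rewards tilted cuts}

Let $\kappa_j=\big(\eps_j^4/(256L_j)\big)^2$, which is less than $\frac12$.
Define
\begin{align}
  M_j(g)&=\max_{x,y,z\in\X}\big\{g(x)-\kappa_jg(y)-(1-\kappa_j)g(z)
          -\kappa_j\eps_j|x-y|\big\}\label{eq:m1}\\
        &=\max(g-\kappa_jI_jg)-(1-\kappa_j)\min g,\label{eq:m2}
\end{align}
and
\[ M(g)=\sum_{j\geq1}\eps_j\,\big(M_j(g)+M_j(-g)\big). \]
Expression \eqref{eq:m1} shows that $M$ is convex and even, with $M(0)=0$.
It also gives
\begin{equation}
  \label{eq:mbounds}
  M_j(g)\geq\tfrac12\osc g\geq0,\qquad M(g+f)\leq M(g)+2\osc f .
\end{equation}

\begin{lemma}
  \label{th:cut}
  Let $g\in4\cH_\infty$ satisfy $\osc g\geq2\eps_j$, and let $r\geq\eps_j$.
  There are $u\in U_j$ and $c\in\R$ such that
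  $\hat g=\min(g,\,c+\kappa_ju)$ satisfies
  \[
    g^{[r]}\leq\hat g\leq g
    \qquad\text{and}\qquad
    M(\hat g)\leq M(g)-\tfrac12\kappa_j\eps_j^3 .
  \]
\end{lemma}

The cut is designed to decrease the term $M_j(g)$. The point of the proof
is that it increases none of the other terms.

\begin{proof}
  Write $\eps=\eps_j$, $\kappa=\kappa_j$, and $v=I_jg$. The function
  $\beta_0=\kappa v+\max(g-\kappa v)$ lies above $g$ and has oscillation at
  most $\kappa\eps$. By Lemma~\ref{th:tilts}.b, we can choose
  $\beta=c+\kappa u$, with $u\in U_j$, such that
  \[ \beta_0-\kappa\eps^2\leq\beta\leq\beta_0-\tfrac12\kappa\eps^2 . \]
  Since $\kappa\eps+\kappa\eps^2\leq\eps$, we have
  \begin{equation}
    \label{eq:high}
    \beta\ \geq\ \max g-\eps\ \geq\ \min g+\eps\ \geq\ I_ig
    \qquad\text{for all }i\geq j .
  \end{equation}
  In particular $\hat g=\min(g,\beta)$ has the same minimum as $g$.

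  \emph{The bound $g^{[r]}\leq\beta$.} Given $x$, let $y$ satisfy
  $v(x)=g(y)+\eps|x-y|$. If $|x-y|\leq\eps$, then
  $g^{[r]}(x)\leq g(y)\leq v(x)\leq\beta(x)$. Otherwise let $x'\in[x,y]$ be
  at distance $\eps$ from $x$. Then $v(x')\leq v(x)-\eps^2$, and
  \[
    g^{[r]}(x)\leq g(x')\leq\beta_0(x')
    \leq\beta_0(x)-\kappa\eps^2\leq\beta(x).
  \]

  \emph{The terms $M_i(\hat g)$ with $i\geq j$.} By \eqref{eq:high} we have
  $I_i\beta\geq\min\beta\geq I_ig$, so $I_i\hat g=I_ig$. Expression
  \eqref{eq:m2} then gives $M_i(\hat g)\leq M_i(g)$. For $i=j$, the
  inequality
  \[
    \hat g-\kappa v\leq\beta-\kappa v
    \leq\max(g-\kappa v)-\tfrac12\kappa\eps^2
  \]
  improves this to $M_j(\hat g)\leq M_j(g)-\frac12\kappa\eps^2$.

  \emph{The terms $M_i(\hat g)$ with $i<j$.} Here $\beta$ is
  $\eps_i$-Lipschitz, so $I_i\hat g=\min(I_ig,\beta)$. We have
  $\hat g-\kappa_iI_ig\leq g-\kappa_iI_ig$, and also
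  \[
    \hat g-\kappa_i\beta\leq(1-\kappa_i)\hat g\leq(1-\kappa_i)g
    \leq g-\kappa_iI_ig .
  \]
  Therefore $M_i(\hat g)\leq M_i(g)$, again by \eqref{eq:m2}.

  \emph{The terms $M_i(-\hat g)$.} By \eqref{eq:m1}, we must bound
  \[
    -\hat g(x)+\kappa_i\hat g(y)+(1-\kappa_i)\hat g(z)-\kappa_i\eps_i|x-y| .
  \]
  If $\hat g(x)=g(x)$, this is at most $M_i(-g)$ because $\hat g\leq g$.
  Otherwise $\hat g(x)=\beta(x)\geq\max g-\eps$, and the expression is at
  most $\eps\leq\frac12\osc g\leq M_i(-g)$.

  Summing with the weights $\eps_i$ completes the proof.
\end{proof}

\subsection{The distance}

We now describe a critic by a whole curve of approximations, as in the
trace method of real interpolation \cite{bergh}. Coarser approximations are
required to be slightly simpler.

\begin{definition}
  Let $\varphi(s)=\min(\sqrt s,1)$. The class $\cF$ consists of the initial
  points $f_0$ of all curves $(f_s)_{s\geq0}$ of continuous functions such
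  that, for all $s,s'\geq0$,
  \begin{equation}
    \label{eq:curve}
    \|f_s-f_{s'}\|_\infty\leq|s-s'|
    \qquad\text{and}\qquad
    N(f_s)+\varphi(s)+M(f_0)\leq4 .
  \end{equation}
\end{definition}

Because $\varphi$ is steep near zero, a small shift along the curve frees
much more complexity at fine scales than it loses in accuracy. This freed
complexity pays for the tilted cut.

\begin{proof}[Proof of Theorem~\ref{th:main}]
  The class $\cF$ is convex and symmetric. Constant curves and
  \eqref{eq:mbounds} show that $\cH_\infty\subset\cF$. Taking $s=0$ in
  \eqref{eq:curve} shows that $\cF\subset4\cH_\infty$. Together with
  Lemma~\ref{th:tilts}.a, these inclusions prove $(i)$ and $(ii)$.

  Now suppose that $\Delta=D(Q,P)>0$, and let $r\in(0,1]$. Let $j\geq1$ be
  the smallest index with $\eps_j\leq\min(r,\Delta/4)$. Write
  $\eps,\kappa,L$ for $\eps_j,\kappa_j,L_j$, and note that
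  $\eps\geq\min(r,\Delta)/8$. Since $\cF\subset4\cH_\infty$, and since
  $\cH_\infty$ is compact modulo constants, there is $f^*\in\cH_\infty$
  with
  \[ \E_Pf^*-\E_Qf^*\geq\Delta/4\geq\eps . \]
  We claim that
  \begin{equation}
    \label{eq:claim}
    \E_P\,g^{[r]}-\E_Q\,g\ \leq\ \Delta-\kappa\eps^4/16
    \qquad\text{for all }g\in\cF .
  \end{equation}

  If $\osc g<2\eps$, the left-hand side is at most
  $2\eps\leq\Delta-2\eps$, and the claim holds. Otherwise, let $(f_s)$ be a
  curve that satisfies \eqref{eq:curve} with $f_0=g$, and let $c$, $u$,
  $\hat g$ be given by Lemma~\ref{th:cut}. Put
  \[
    h=\kappa\eps^4/32=8L\kappa^{3/2},\qquad\theta=\kappa\eps^3/8,
  \]
  and define a new curve by
  \[
    \tilde f_s=\min\big(f_{s+h},\ c+(\kappa-s)_+\,u\big)+\theta f^* .
  \]

  Let us check that this curve satisfies \eqref{eq:curve}. It is
  $1$-Lipschitz in $s$ because $\|u\|_\infty\leq1$. For $s\geq\kappa$, the
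  second argument of the minimum is constant, so \eqref{eq:gauge} gives
  $N(\tilde f_s)\leq N(f_{s+h})+\theta$. For $s<\kappa$, it gives
  $N(\tilde f_s)\leq N(f_{s+h})+2\kappa L+\theta$. In that range, since
  $L\sqrt\kappa\leq1$,
  \[
    (\sqrt s+2\kappa L)^2\leq s+4L\kappa^{3/2}+4L^2\kappa^2\leq s+h\leq1,
  \]
  which means that $\varphi(s)+2\kappa L\leq\varphi(s+h)$. For every
  $s\geq0$ we thus have
  \begin{equation}
    \label{eq:nbound}
    N(\tilde f_s)+\varphi(s)\leq N(f_{s+h})+\varphi(s+h)+\theta
    \leq4-M(g)+\theta .
  \end{equation}
  Since $\|f_h-g\|_\infty\leq h$, we can write
  $\tilde f_0=\hat g+e+\theta f^*$ with $\|e\|_\infty\leq h$. Using
  \eqref{eq:mbounds}, Lemma~\ref{th:cut}, and $4h\leq\theta$,
  \begin{equation}
    \label{eq:mbound}
    M(\tilde f_0)\leq M(\hat g)+4h+2\theta
    \leq M(g)-4\theta+3\theta=M(g)-\theta .
  \end{equation}
  Adding \eqref{eq:nbound} and \eqref{eq:mbound} shows that
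  $\tilde f_0\in\cF$. Because $g^{[r]}\leq\hat g\leq g$, it follows that
  \[
    \Delta\ \geq\ \E_P\tilde f_0-\E_Q\tilde f_0\
    \geq\ \E_P\,g^{[r]}-\E_Q\,g-2h+\theta\eps .
  \]
  As $\theta\eps-2h=\kappa\eps^4/16$, this proves \eqref{eq:claim}.

  Lemma~\ref{th:minimax} and the definitions of $\kappa_j$ and $L_j$ now
  give
  \[
    \min_{P'\in B_r(P)}D(Q,P')\ \leq\
    \Delta-\frac{\eps_j^{14}}{2^{30}\,\Lambda_j}.
  \]
  This proves $(iii)$. Statement $(iv)$ follows from
  Lemma~\ref{th:tilts}.c and the bound $\eps_j\geq\min(r,\Delta)/8$.
\end{proof}

\section{Conclusion}

The poor statistics of the Wasserstein distance are not a necessary
consequence of its good landscape. Every admissible critic class can be
enlarged, with the same statistical rate up to an $n^{-1/2}$ term, into one
that has no spurious local minimum in any dimension. What does carry a
statistical cost is linear convergence, and this cost is proportional to
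the convergence rate.

These results have three limitations. They concern generators that can
realize arbitrary small displacements, or sufficiently large particle
systems; a restricted parametric family may have local minima of its own.
They count descent steps, and give no efficient algorithm for finding the
optimal critic or the best step. Finally, the best exponent in
Theorem~\ref{th:main}.$iv$ lies between $2$ and $19$
(Remark~\ref{rem:exponent}), and we have not determined it.

\end{document}
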